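# Hessian Learning Rates Turn Overparametrized Quantum Neural Networks into the Power Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proposed remedy for barren plateaus in quantum neural networks (QNNs) is gradient descent with learning rate $1/\lambda_{\max}$, where $\lambda_{\max}$ is the largest eigenvalue of the Hessian. This rule is known to require exponential precision. We ask where its steps land when that precision is available. For overparametrized circuits we find $\lambda_{\max}$ in closed form, for any observable $O$. We then show that, up to a small error, each step replaces the output state $\psi$ by the normalized vector $(o_{\max}-O)\psi$, where $o_{\max}$ is the largest eigenvalue of $O$. The rule therefore runs the power method. This holds at large depth for every layered ansatz that converges to a 2-design. For infidelity and Pauli costs, a single step goes from the plateau to the global minimum, to any fixed accuracy. With Haar-random fixed gates on $n$ qubits this takes $\mathcal O(n2^n)$ parameters, which for the infidelity is optimal up to a factor $\mathcal O(n^2)$. Our formulas also show that the Hessian at one point of the plateau encodes every eigenvalue of $O$.

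## I. Introduction

A quantum neural network (QNN) is a parametrized circuit whose angles $\theta$ are tuned by a classical optimizer to minimize a cost $C(\theta)$ [1]. Deep unstructured QNNs have barren plateaus: at a random point, each partial derivative of the cost is exponentially small in the number of qubits $n$ [2, 3].

Huembeli and Dauphin [4] proposed to compensate for small gradients with a learning rate set by the inverse of the largest Hessian eigenvalue. Cerezo and Coles [5] answered that the Hessian entries are also exponentially small, so that the proposal needs exponential precision. This settles what the rule costs, but not what it does. The rate $1/\lambda_{\max}$ comes from a local quadratic model of the cost. On a plateau it prescribes a step that can change the state completely, and there is no evident reason for that step to have a useful length.

Later work on the Hessian has described the variance of its entries [6], bounded its largest eigenvalue [7], bounded its rank at minima [8], and modeled it at critical points by Wishart matrices [9, 10]. The training of overparametrized circuits has been analyzed for infinitesimal or small learning rates [11, 12]. In particular, You, Chakrabarti and Wu [11] proved that gradient flow converges when the number of parameters exceeds a polynomial in $2^n$ and the inverse spectral gap. These results give neither the value of $\lambda_{\max}$ on the plateau nor the effect of a step of size $1/\lambda_{\max}$.

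Here we determine both. Proposition 1 gives $\lambda_{\max}$ in terms of the mean and variance of the observable in the current state and the top of its spectrum. Proposition 2 shows that the resulting step is an iteration of the power method. Two corollaries give one-step minimization for two-valued observables, and geometric convergence to the ground space in general. These statements are deterministic and assume only an isotropy condition at the initial point. Proposition 3 verifies this condition for random circuits. For Haar-random fixed gates, the number of parameters it requires is nearly linear in $2^n$.

The proof also yields an explicit family of Hessian eigenvalues for each eigenvalue of the observable.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms. Constants in $\mathcal O(\cdot)$ are absolute unless stated otherwise, and $\tilde{\mathcal O}$ also hides logarithmic factors. The letter $\kappa$ denotes a sufficiently large absolute constant, which may differ between statements.

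### A. Cost function

Let $d=2^n$. We consider $C(\theta)=\langle\psi(\theta)|O|\psi(\theta)\rangle$, with

$$
\psi(\theta)=W_m e^{-i\theta_m\sigma_m/2}\cdots W_1e^{-i\theta_1\sigma_1/2}W_0\,\psi_{\rm in}. \tag{1}
$$

The $W_j$ are fixed unitaries, and the $\sigma_j$ are traceless Hermitian operators with eigenvalues $\pm1$. The observable $O$ is any Hermitian operator, with extreme eigenvalues $o_{\min}<o_{\max}$.

Let $P_j=V_j\sigma_jV_j^\dagger$, where $V_j$ is the part of the circuit that follows the $j$th rotation. Then, for every $v\in\mathbb R^m$,

$$
\psi(\theta+v)=e^{-iv_mP_m/2}\cdots e^{-iv_1P_1/2}\,\psi(\theta). \tag{2}
$$

At a given point we write $O\psi=c\psi+s\phi$, where $\phi\perp\psi$ is a unit vector and $s\geq0$. Thus $c$ is the cost and $s^2$ is the variance of $O$. Let $Y=i(|\phi\rangle\langle\psi|-|\psi\rangle\langle\phi|)$. Differentiating Eq. (2) gives the gradient and the Hessian $H$:

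$$
\partial_jC=\tfrac s2\,{\rm Tr}[P_jY], \tag{3}
$$

$$
H_{jk}=\tfrac12\,{\rm Re}\big[\langle P_j\psi|(O-c)|P_k\psi\rangle-s\langle P_j\psi|P_k\phi\rangle\big],\qquad j\leq k. \tag{4}
$$

### B. Hessian learning rate and power method

The rule we study is

$$
\theta^{(t+1)}=\theta^{(t)}-\frac{\nabla C(\theta^{(t)})}{\lambda_{\max}\big(H(\theta^{(t)})\big)}, \tag{5}
$$

with exact derivatives. If the gradient vanishes, the parameters stay fixed.

Let $A=o_{\max}-O$, which is positive semidefinite, and let $a=o_{\max}-c$. The power method for the ground state is the iteration $\psi\mapsto A\psi/\|A\psi\|$. When $s>0$ we also have $a>0$, and we define $\alpha\in(0,\pi/2)$ by $\cot\alpha=a/s$. Since $A\psi=a\psi-s\phi$,

$$
\frac{A\psi}{\|A\psi\|}=\cos\alpha\;\psi-\sin\alpha\;\phi=e^{i\alpha Y}\psi. \tag{6}
$$

### C. Barren plateaus and isotropic circuits

If $V_j$ is drawn from a 2-design, then every fixed traceless Hermitian $X$ satisfies

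$$
\mathbb E\,{\rm Tr}[P_jX]^2=\frac{d}{d^2-1}\|X\|_2^2. \tag{7}
$$

When the $W_j$ are independent and Haar random, Eqs. (3) and (7) give $\mathbb E(\partial_jC)^2\leq\|O\|^2/d$, which is a barren plateau. Our hypothesis is that the gates of a single circuit reproduce this kind of average. Set $\Lambda=1+\lceil\log_2m\rceil$.

**Definition.** The circuit is *$\epsilon$-isotropic at $\theta$*, with constant $\gamma>0$, if its gates split into $B\geq\Lambda/\epsilon$ consecutive blocks such that, with $h=\gamma/B$,

$$
\Big|\frac1h\sum_{j\in I}{\rm Tr}[P_jX]^2-\|X\|_2^2\Big|\leq\epsilon\|X\|_1^2 \tag{8}
$$

for every block $I$ and every traceless Hermitian $X$.

This is a blockwise form of the restricted isometry property from low-rank matrix recovery [13, 14]. Because the error is measured in trace norm, a block needs only on the order of $d$ gates, rather than $d^2$. In our examples $\gamma\approx m/d$.

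For $v\in\mathbb R^m$ and an interval $J$ inside one block, define

$$
r_J^2=h\sum_{j\in J}v_j^2,\qquad Z_J=\frac12\sum_{j\in J}v_jP_j,\qquad U_J=\prod_{j\in J}e^{-iv_jP_j/2},
$$

with the product ordered as in Eq. (2). The following lemma is proved in the Appendix.

**Lemma 1.** *Let the circuit be $\epsilon$-isotropic at $\theta$, with $\epsilon\leq1/8$.*

*(i) We have $\|Z_J\|\leq r_J$ and $\|U_J-e^{-iZ_J}\|\leq\Lambda r_J^2$.*

*(ii) For every block $I$, we have $\big\|h^{-1}\sum_{j\in I}{\rm Tr}[P_jY]P_j-Y\big\|\leq8\epsilon$.*

*(iii) If $r_I\leq r\leq1/\Lambda$ for every block $I$, then the circuit is $(\epsilon+100\Lambda r)$-isotropic at $\theta+v$, with the same blocks and the same $\gamma$.*

## III. Largest eigenvalue of the Hessian

We first show that the angle $\alpha$ of the power step determines the largest curvature of the landscape.

**Proposition 1.** *Let the circuit be $\epsilon$-isotropic at a point with $s>0$, where $\epsilon\leq1/\kappa$. Then*

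$$
\lambda_{\max}(H)=\frac{\gamma s}{4\alpha}\,\big[1+\mathcal O(\epsilon)\big],\qquad \alpha=\arctan\frac{s}{o_{\max}-c}. \tag{9}
$$

*Moreover, let $o$ be any eigenvalue of $O$, and let $\beta$ be any real number with $\cot\beta=(o-c)/s$ and $|\beta|\leq1/(\kappa\epsilon)$. Then $H$ has an eigenvalue*

$$
\frac{\gamma s}{4\beta}\,\big[1+\mathcal O((1+|\beta|)\epsilon)\big]. \tag{10}
$$

*Proof.* We rewrite $H$ in suitable coordinates, compare it with an integral operator $K$, and analyze $K$ exactly.

*Step 1: coordinates.* Let $\Pi$ project onto the span of $\psi$ and $\phi$. Regard $\mathcal X=\psi^\perp$ as a real space with inner product $\langle x,x'\rangle={\rm Re}\langle x|x'\rangle$. It splits as

$$
\mathcal X=\mathbb R\phi\;\oplus\;\mathbb R\,i\phi\;\oplus\;{\rm ran}(1-\Pi). \tag{11}
$$

Let $S$ act on these summands as $2s$, $0$ and $s$, and let $\mathcal Z$ be its range. Let $G$ be the compression of $O-c$ to $\mathcal X$.

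For a Hermitian $P$, put $p=\langle\psi|P|\psi\rangle$ and $q=\langle\phi|P|\phi\rangle$. Define $\xi(P)=(x,z)\in\mathcal X\oplus\mathcal Z$ by

$$
x=P\psi-p\psi,\qquad z=(1-\Pi)P\phi+\tfrac12(q-p)\phi .
$$

Write $\xi_j=(x_j,z_j)=\xi(P_j)$ and $b_j=\langle\phi,x_j\rangle$. The two terms of Eq. (4) are

$$
\begin{aligned}
{\rm Re}\langle P_j\psi|(O-c)|P_k\psi\rangle&=s(p_jb_k+b_jp_k)+\langle x_j,Gx_k\rangle,\\
{\rm Re}\langle P_j\psi|P_k\phi\rangle&=p_jb_k+b_jq_k+\langle(1-\Pi)x_j,z_k\rangle.
\end{aligned}
$$

Hence

$$
2H_{jk}=\langle x_j,Gx_k\rangle-\langle Sx_j,z_k\rangle,\qquad j\leq k. \tag{12}
$$

Each $w\in\mathcal X\oplus\mathcal Z$ equals $\xi(X)$ for a unique traceless Hermitian $X$ with $(1-\Pi)X(1-\Pi)=0$. Comparing matrix entries gives ${\rm Tr}[P_jX]=2\langle\xi_j,w\rangle$ and $\|X\|_2^2=2\|w\|^2$. This $X$ has rank at most four, so $\|X\|_1^2\leq4\|X\|_2^2$. By Eq. (8), every block satisfies

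$$
(1-4\epsilon)\|w\|^2\leq\frac2h\sum_{j\in I}\langle\xi_j,w\rangle^2\leq(1+4\epsilon)\|w\|^2. \tag{13}
$$

By duality, $\|\sum_{j\in J}v_j\xi_j\|\leq r_J$ for every interval $J$ inside a block.

*Step 2: comparison with an integral operator.* Write the elements of $L^2([0,1];\mathcal X\oplus\mathcal Z)$ as derivatives $f=(\dot x,\dot z)$ of paths with $x(0)=z(0)=0$. Define the self-adjoint operator $K$ by

$$
\langle f,Kf\rangle=\langle x(1),Gx(1)\rangle-2\int_0^1\langle Sx(\tau),\dot z(\tau)\rangle\,d\tau. \tag{14}
$$

Divide $[0,1]$ into $B$ equal cells, one for each block. Let $K_B$ be the compression of $K$ to the step functions on these cells, extended by zero. Then $\langle f,(K-K_B)f\rangle$ is the integral of $-{\rm sgn}(\tau'-\tau)\langle S\dot x(\tau),\dot z(\tau')\rangle$ over pairs $\tau,\tau'$ in the same cell. Since $\|S\|=2s$, the Cauchy–Schwarz inequality gives

$$
\|K-K_B\|\leq s/B\leq s\epsilon. \tag{15}
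$$

For $v\in\mathbb R^m$, let $Ev$ be the step function equal to $B\sqrt{2/\gamma}\sum_{j\in I}v_j\xi_j$ on the cell of block $I$. By Eq. (13), the spectrum of $EE^*$ on step functions lies in $[1-4\epsilon,1+4\epsilon]$. Equations (12) and (14) give

$$
H=\frac\gamma4E^*K_BE+R,\qquad
v^TRv=-\frac12\sum_I\sum_{j,k\in I}{\rm sgn}(k-j)\,v_jv_k\langle Sx_j,z_k\rangle. \tag{16}
$$

To bound $R$, bisect each block repeatedly until only single gates remain. This takes at most $\Lambda$ rounds, and each pair $j\neq k$ in a block is separated exactly once. The pairs separated when $J$ splits into $J_1$ and $J_2$ contribute at most $2s\,r_{J_1}r_{J_2}\leq s\,r_J^2$ to $|v^TRv|$. Each round therefore contributes at most $sh\|v\|^2$, and

$$
\|R\|\leq sh\Lambda\leq\gamma s\epsilon. \tag{17}
$$

The nonzero eigenvalues of $E^*K_BE$ are those of $(EE^*)^{1/2}K_B(EE^*)^{1/2}$. Ostrowski's theorem [15] states that, for invertible $N$, passing from a Hermitian $M$ to $NMN^*$ multiplies each ordered eigenvalue by a number between the extreme eigenvalues of $NN^*$. Here that number lies in $[1-4\epsilon,1+4\epsilon]$.

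By Eqs. (15)–(17) and Weyl's inequality, it remains to show that each $s/\beta$ is an eigenvalue of $K$, and that $K\leq s/\alpha$. The additive errors $\mathcal O(s\epsilon)$ then become the stated relative errors, since $\alpha<\pi/2$.

*Step 3: eigenfunctions.* From Eq. (14),

$$
(Kf)(\tau)=\big(Gx(1)-S[z(1)-z(\tau)],\;-Sx(\tau)\big).
$$

For $\mu\neq0$, the equation $Kf=\mu f$ is therefore equivalent to

$$
\mu\dot z=-Sx,\qquad \mu^2\ddot x=-S^2x,\qquad \mu\dot x(1)=Gx(1). \tag{18}
$$

Take an eigenvector $Ou=ou$, with its phase chosen so that $u_0=\langle\psi|u\rangle$ is real. Evaluating $\langle\psi|(O-c)|u\rangle$ in two ways gives $\langle\phi|u\rangle=u_0\cot\beta$. Set $\mu=s/\beta$ and

$$
x(\tau)=\frac{\sin\beta\tau}{\sin\beta}\,(1-\Pi)u+u_0\,\frac{\sin2\beta\tau}{2\sin^2\beta}\,\phi .
$$

This path is not identically zero, because $u\neq0$. Define $z$ by the first equation in (18). The second equation holds by inspection. For the third, note that $x(1)=u-u_0\psi$ and $\cos2\beta/\sin^2\beta=\cot^2\beta-1$. Hence

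$$
\mu\dot x(1)=(o-c)\,x(1)-su_0\phi=Gx(1).
$$

So $s/\beta$ is an eigenvalue of $K$. The choice $o=o_{\max}$ shows that $s/\alpha$ is one.

*Step 4: no eigenvalue is larger.* Let $0\leq\omega<\pi$, and let $y$ be a real function with $y(0)=0$ and $\dot y\in L^2$. Integration by parts gives

$$
\int_0^1(\dot y^2-\omega^2y^2)\,d\tau-\omega\cot\omega\;y(1)^2=\int_0^1\big(\dot y-\omega\cot(\omega\tau)\,y\big)^2d\tau\geq0, \tag{19}
$$

where the case $\omega=0$ is read as a limit.

Now set $\mu=s/\alpha$. On the summands of Eq. (11), the operator $S/\mu$ takes the values $\omega=2\alpha,\,0,\,\alpha$, all smaller than $\pi$. The corresponding values of $\mu\,\omega\cot\omega$ are $a-s^2/a$, $\mu$ and $a$, and we have $\mu\geq a$. Complete the square in $\dot z$ and apply Eq. (19) to each coordinate of $x$. With $w=x(1)$,

$$
\begin{aligned}
\mu\|f\|^2-\langle f,Kf\rangle
&\geq\mu\int_0^1\big(\|\dot x\|^2-\mu^{-2}\|Sx\|^2\big)\,d\tau-\langle w,Gw\rangle\\
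&\geq a\|w\|^2-\frac{s^2}{a}|\langle\phi|w\rangle|^2-\langle w,Gw\rangle\\
&=\langle w|A|w\rangle-\frac{|\langle w|A|\psi\rangle|^2}{\langle\psi|A|\psi\rangle}.
\end{aligned}
$$

The last line is nonnegative by the Cauchy–Schwarz inequality for $A\geq0$. ∎

The error in Eq. (9) is relative, so the formula stays accurate however flat the landscape is. For the infidelity $O=1-|\chi\rangle\langle\chi|$ at fidelity $F$, it gives

$$
\lambda_{\max}(H)\approx\frac{\gamma\sqrt{F(1-F)}}{4\arccos\sqrt F}.
$$

On the plateau this is about $\gamma\sqrt F/(2\pi)$. The first term of Eq. (12) has largest eigenvalue only $\mathcal O(\gamma F)$. The learning rate is therefore set by the second term, which depends on the order of the gates.

## IV. Training with the Hessian learning rate

We now follow the iterates of Eq. (5). Write $\psi_t=\psi(\theta^{(t)})$, and let $\alpha_t$ be the angle $\alpha$ at that point. We set $\alpha_t=0$ if $\psi_t$ is an eigenvector of $O$.

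**Proposition 2.** *Let $T\geq1$ and $\epsilon\leq1/\kappa$. Suppose that the circuit is $\epsilon$-isotropic at $\theta^{(0)}$, with $B\geq T\Lambda/\epsilon$ blocks. If $\sum_{k<t}\alpha_k\leq T$ and $\psi_t$ is not an eigenvector of $O$, then*

$$
\left\|\psi_{t+1}-\frac{(o_{\max}-O)\psi_t}{\|(o_{\max}-O)\psi_t\|}\right\|=\mathcal O(\epsilon\,\alpha_t). \tag{20}
$$

*Proof.* First consider one step from an $\epsilon'$-isotropic point with $s>0$, where $\epsilon'=701\epsilon$. Put $\alpha'=\gamma s/(4\lambda_{\max})$. Proposition 1 gives $\alpha'=\alpha[1+\mathcal O(\epsilon')]$, and in particular $0<\alpha'\leq2\alpha$. By Eq. (3), the step is

$$
v_j=-\frac{2\alpha'}{\gamma}\,{\rm Tr}[P_jY].
$$

Since $\|Y\|_2^2=\|Y\|_1=2$, Eq. (8) shows that every block satisfies

$$
r_I\leq\frac{2\alpha'}{B}\sqrt{2+4\epsilon'}\leq\frac{7\alpha}{B}. \tag{21}
$$

Lemma 1(ii) gives $\|Z_I+\alpha'Y/B\|\leq8\epsilon'\alpha'/B$. Together with Lemma 1(i), this yields

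$$
\|U_I-e^{i\alpha'Y/B}\|\leq\frac{8\epsilon'\alpha'}{B}+\frac{49\Lambda\alpha^2}{B^2}=\mathcal O\!\left(\frac{\epsilon\alpha}{B}\right).
$$

The product of the $B$ unitaries $U_I$ is thus within $\mathcal O(\epsilon\alpha)$ of $e^{i\alpha'Y}$, and hence of $e^{i\alpha Y}$. Equations (2) and (6) give Eq. (20) for this step.

It remains to show that the circuit is $\epsilon'$-isotropic at $\theta^{(t)}$. Assume inductively that this holds at all earlier iterates. By Eq. (21) and the triangle inequality, the displacement $\theta^{(t)}-\theta^{(0)}$ has $r_I\leq7T/B\leq7\epsilon/\Lambda$ in every block. Lemma 1(iii), applied at $\theta^{(0)}$, gives isotropy with parameter $\epsilon+700\epsilon=\epsilon'$. ∎

The optimizer is told neither $\gamma$ nor $o_{\max}$. Both enter through the Hessian. The consequence is strongest when $O$ has only two eigenvalues.

**Corollary 1.** *Let $O$ have exactly two distinct eigenvalues, as for a Pauli string or an infidelity. Let the circuit be $\epsilon$-isotropic at a non-stationary point $\theta^{(0)}$, with $\epsilon\leq1/\kappa$. Then*

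$$
C(\theta^{(1)})-o_{\min}=\mathcal O(\epsilon^2)\,\big[C(\theta^{(0)})-o_{\min}\big]. \tag{22}
$$

*Proof.* Here $A$ is a multiple of the projector onto the ground space. Hence $A\psi_0/\|A\psi_0\|$ is a ground state, and $C(\theta^{(0)})-o_{\min}=(o_{\max}-o_{\min})\sin^2\alpha_0$. By Eq. (20), the component of $\psi_1$ outside the ground space has norm $\mathcal O(\epsilon\alpha_0)=\mathcal O(\epsilon\sin\alpha_0)$. ∎

Corollary 1 needs no lower bound on the initial gradient or on the initial fidelity.

For a general observable, let $\Delta$ be the gap above the ground energy divided by $o_{\max}-o_{\min}$. Let $F_t$ be the weight of $\psi_t$ in the ground space.

**Corollary 2.** *Suppose that $F_0>0$, and that the isotropy hypothesis of Proposition 2 holds with $\epsilon\leq\Delta\sqrt{F_0}/\kappa$ and $T=\kappa\Delta^{-1}\log(2/F_0)$. Then, for all $t\geq0$,*

$$
1-F_t\leq e^{-\Delta t}/F_0. \tag{23}
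$$

*Proof.* Equation (5) is unchanged when $O$ is shifted or multiplied by a positive number, so take $o_{\min}=0$ and $o_{\max}=1$. Write $F_t=\cos^2\vartheta_t$. We prove by induction that

$$
\tan\vartheta_t\leq(1-\Delta/2)^tF_0^{-1/2}, \tag{24}
$$

which implies Eq. (23).

At any iterate, $\alpha\leq3\sin\vartheta$. For $\vartheta\geq\pi/4$ this follows from $\alpha<\pi/2$. For $\vartheta<\pi/4$ it follows from $\alpha\leq s/a$, $s\leq\sin\vartheta$ and $a\geq\cos^2\vartheta$. So if Eq. (24) holds up to time $t$, then

$$
\sum_{k<t}\alpha_k\leq3\sum_{k\geq0}\min\big\{1,(1-\Delta/2)^kF_0^{-1/2}\big\}\leq T.
$$

If $\psi_t$ is an eigenvector, it is a ground state and the iteration has stopped. Otherwise Proposition 2 applies, with error at most $\kappa'\epsilon\sin\vartheta_t$ for an absolute constant $\kappa'$. An exact power step multiplies $\tan\vartheta$ by at most $1-\Delta$ and does not decrease $\cos\vartheta$. Therefore

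$$
\tan\vartheta_{t+1}\leq\frac{1-\Delta+\kappa'\epsilon}{1-\kappa'\epsilon\tan\vartheta_t}\,\tan\vartheta_t .
$$

For $\kappa\geq4\kappa'$, the fraction is at most $(1-3\Delta/4)/(1-\Delta/4)\leq1-\Delta/2$. ∎

## V. Number of parameters

We now show that two standard families of circuits with barren plateaus are isotropic.

**Proposition 3.** *Let $0<\epsilon<1$. The following hold with $\gamma=md/(d^2-1)$.*

*(a) Let the $W_j$ be independent and Haar random, and fix $\theta$. Suppose that $m=B\ell$, with $B\geq\Lambda/\epsilon$ and $\ell\geq\kappa\epsilon^{-2}(d+\log B)$. Then, with probability at least $1-e^{-d}$, the circuit is $\epsilon$-isotropic at $\theta$ with $B$ blocks.*

*(b) Let the circuit consist of $L$ copies of a fixed layer, with independent uniform angles. Suppose that it converges to a unitary 2-design as $L\to\infty$. For fixed $n$, $\epsilon$ and $T\geq1$, the probability that it is $\epsilon$-isotropic with $B=\lceil T\Lambda/\epsilon\rceil$ blocks tends to one.*

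*Proof.* (a) We use the standard net argument for restricted isometries [14]. The $V_j$ are independent and Haar random, so the $P_j$ are independent. For a block $I$ of length $\ell$, define a bilinear form on Hermitian matrices by

$$
D(X,X')=\frac1h\sum_{j\in I}\Big({\rm Tr}[P_jX]\,{\rm Tr}[P_jX']-\mathbb E\,{\rm Tr}[P_jX]\,{\rm Tr}[P_jX']\Big).
$$

By Eq. (7), it suffices to show that $|D|\leq\epsilon$ when both arguments have trace norm at most one. By convexity, the maximum of $|D|$ is attained at a pair of pure states.

The unit sphere of $\mathbb C^d$ has a $1/8$-net with at most $17^{2d}$ points. Moving a pure state to the net changes it by at most $1/4$ in trace norm. The maximum of $|D|$ is therefore at most twice its maximum over pairs from the net.

By Lévy's lemma, $\langle u|P_j|u\rangle$ has sub-Gaussian norm $\mathcal O(d^{-1/2})$ for each unit vector $u$. Since $h\geq\ell/d$, Bernstein's inequality gives $\Pr(|D|>\epsilon/2)\leq2e^{-\Omega(\ell\epsilon^2)}$ for each pair. A union bound over the $B$ blocks and at most $17^{4d}$ pairs proves (a).

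(b) Let $P\otimes P$ denote the map $X\mapsto{\rm Tr}[PX]P$ on traceless Hermitian matrices. Conjugation by a unitary $U$ induces an orthogonal action $\pi(U)$ on the space of traceless symmetric maps of these matrices. This action has no nonzero invariant vector, because the adjoint representation is irreducible.

Number the layers $Q_1,Q_2,\ldots$ starting from the output, and let $M=\mathbb E\,\pi(Q_1)$. Convergence to a 2-design gives $M^L\to0$. The space is finite dimensional, so $\sum_k\|M^k\|<\infty$.

The sum of $P_j\otimes P_j-\frac{d}{d^2-1}{\rm id}$ over layer $k$ has the form $g_k=\pi(Q_1\cdots Q_{k-1})f_k$. Here $f_k$ is bounded and depends only on the angles of layer $k$. For $k<k'$, independence gives

$$
\mathbb E\langle g_k,g_{k'}\rangle=\mathbb E\big\langle f_k,\;\pi(Q_k)M^{k'-k-1}\,\mathbb Ef_{k'}\big\rangle .
$$

A sum of $N$ consecutive $g_k$ thus has mean square norm $\mathcal O(N)$, with a constant that depends on the layer and on $n$.

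Take blocks of $\lfloor L/B\rfloor$ or $\lceil L/B\rceil$ layers. In each block the identity terms add up to $h[1+o(1)]\,{\rm id}$. By Chebyshev's inequality, Eq. (8) fails in some block with probability $\mathcal O(B^2/(\epsilon^2L))$. This tends to zero, because $B$ grows only logarithmically in $L$. ∎

**Corollary 3.** *Let the $W_j$ be independent and Haar random. Fix the initial angles and $\delta\in(0,1)$, and let $n$ be large.*

*(a) For a Pauli or infidelity cost, $m=\mathcal O(\delta^{-3/2}n2^n)$ parameters suffice for one step to reach $C\leq o_{\min}+\delta$, with probability at least $1-e^{-d}$.*

*(b) For any observable, $m=\tilde{\mathcal O}(2^{5n/2}\Delta^{-4})$ parameters suffice to have $F_t\geq1-\delta$ for all $t\geq\Delta^{-1}\log(100d/\delta)$, with probability at least $0.98$.*

*(c) If $m\leq2^n/(10n)$, then with probability tending to one no choice of angles reaches fidelity $1/2$ with a given target.*

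*Proof.* The state $\psi_0$ is Haar random. It is almost surely not an eigenvector of $O$, and $F_0\geq1/(100d)$ with probability at least $0.99$.

For (a), apply Proposition 3(a) and Corollary 1 with $\epsilon$ of order $\sqrt\delta$ and $B$ of order $n/\epsilon$. For (b), apply Proposition 3(a) and Corollary 2 with $\epsilon$ of order $\Delta/\sqrt d$. Then $m=\tilde{\mathcal O}(dT/\epsilon^3)$.

For (c), note that $\|\psi(\theta)-\psi(\theta')\|\leq\frac12\sum_j|\theta_j-\theta'_j|$. If some point has fidelity at least $1/2$, then a uniform grid with $16m$ values per angle contains a point with fidelity at least $1/4$. The state at each grid point is Haar random. This event therefore has probability at most $(16m)^m(3/4)^{d-1}$, which tends to zero. ∎

Thus one step of Eq. (5) prepares the target using only $\mathcal O(n^2)$ times as many parameters as these circuits need in order to express it at all.

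## VI. Discussion

We asked where the Hessian learning rate takes a QNN that starts on a barren plateau. In an isotropic circuit, a gradient step rotates the state by an angle proportional to the learning rate. The rate $1/\lambda_{\max}$ makes this the angle of one power iteration. There is a geometric way to see why. The Jacobian of the map $\theta\mapsto\theta-\eta\nabla C$ first becomes singular at $\eta=1/\lambda_{\max}$, so neighboring trajectories first merge there. They also merge under the power step, which erases the component of the state along the top eigenvector of $O$.

These results are consistent with Ref. [5] and give no quantum speedup. The circuits have exponentially many parameters, and their derivatives must be known to exponential precision. Under those conditions, however, the rule of Ref. [4] does leave the plateau, in one step for two-valued observables and in $\mathcal O(n/\Delta)$ steps in general. We have treated only a single pure input state. We also do not know whether the count in Corollary 3(b) can be made nearly linear in $2^n$.

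Several ingredients have precedents. The closest work is Ref. [11], which relates overparametrized gradient flow to Riemannian gradient flow on the sphere. The strategy of proving isotropy at initialization and preserving it during training comes from there. Our blockwise trace-norm version is what permits large steps and nearly linear parameter counts. The relation between the power method and gradient descent on the sphere is classical [16], and identities like Eq. (6) are used in double-bracket quantum algorithms [17].

Eigenvalue families of the form (10) appear in differential geometry, as principal curvatures of submanifolds lifted to path space [18, 19]. Operators like $K$ occur as second variations in optimal control [20]. The bisection estimates adapt the Rademacher–Menshov argument. To our knowledge, Eq. (9) for circuits with an arbitrary observable, and the identification of Eq. (5) with the power method, are new.

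## Appendix: Proof of Lemma 1

Let $Z$ be a nonzero traceless Hermitian matrix. Let $X$ be the projector onto a top eigenvector of $Z$ minus the projector onto a bottom eigenvector. Then $X$ is traceless and

$$
\|Z\|\leq{\rm Tr}[ZX],\qquad \|X\|_1=\|X\|_2^2=2. \tag{A1}
$$

*(i)* Apply Eq. (A1) to $Z_J$. The Cauchy–Schwarz inequality and Eq. (8) give $\|Z_J\|\leq\frac12r_J\sqrt{2+4\epsilon}\leq r_J$.

Next let $e_J=\|U_J-e^{-iZ_J}\|$, which vanishes when $J$ is a single gate. For Hermitian $Z$ and $Z'$, the first-order Trotter bound is

$$
\|e^{-iZ}e^{-iZ'}-e^{-i(Z+Z')}\|\leq\tfrac12\|[Z,Z']\|\leq\|Z\|\,\|Z'\|.
$$

If $J$ is bisected into $J_1$ and $J_2$, it follows that

$$
e_J\leq e_{J_1}+e_{J_2}+r_{J_1}r_{J_2}\leq e_{J_1}+e_{J_2}+\tfrac12r_J^2.
$$

The quantity $r_J^2$ is additive over disjoint intervals, and there are at most $\Lambda$ rounds of bisection. Hence $e_J\leq\Lambda r_J^2$.

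*(ii)* Let $Z$ be the traceless matrix to be bounded, and choose $X$ as in Eq. (A1). Let $\mathcal D$ be the quadratic form inside the absolute value in Eq. (8). Since $\|X\pm Y\|_1\leq4$, polarization gives

$$
{\rm Tr}[ZX]=\tfrac14\big[\mathcal D(X+Y)-\mathcal D(X-Y)\big]\leq8\epsilon.
$$

*(iii)* Fix a block $I$, and for $j\in I$ let $I_j=\{k\in I:k>j\}$. The generators at the new point are

$$
P_j(\theta+v)=U'U_{I_j}P_jU_{I_j}^\dagger U'^\dagger,
$$

where $U'$ comes from the later blocks and does not depend on $j$. Condition (8) is unitarily invariant, so we may drop $U'$. Fix a traceless Hermitian $X$ with $\|X\|_1=1$, and put $X_j=U_{I_j}^\dagger XU_{I_j}$. We must compare ${\rm Tr}[P_jX_j]$ with ${\rm Tr}[P_jX]$.

For $j<k$ in $I$ and $J=(j,k]$, we have $X_j=U_J^\dagger X_kU_J$. Part (i) and $\Lambda r_J\leq1$ give

$$
\|X_j-X_k\|_1\leq2\|U_J-1\|\leq2(r_J+\Lambda r_J^2)\leq4r_J. \tag{A2}
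$$

Bisect $I$ for $\Lambda$ rounds, leaving single gates unchanged. Let $J_q(j)$ be the interval that contains $j$ after round $q$. For an interval $J$ of round $q$ with parent $\hat J$, set $D_{q,J}=X_{\max J}-X_{\max\hat J}$. This matrix is traceless and Hermitian, and $\|D_{q,J}\|_1\leq4r_{\hat J}$ by Eq. (A2). Since $X_{\max I}=X$, the differences telescope:

$$
X_j-X=\sum_{q=1}^{\Lambda}D_{q,J_q(j)}.
$$

Equation (8) gives $h^{-1}\sum_{j\in J}{\rm Tr}[P_jD_{q,J}]^2\leq2\|D_{q,J}\|_1^2$. In each round the parents are disjoint and have at most two children each. Hence

$$
\frac1h\sum_{j\in I}{\rm Tr}\big[P_jD_{q,J_q(j)}\big]^2\leq32\sum_Jr_{\hat J}^2\leq64r^2 .
$$

By the triangle inequality over the rounds, the vectors $(h^{-1/2}{\rm Tr}[P_jX_j])_{j\in I}$ and $(h^{-1/2}{\rm Tr}[P_jX])_{j\in I}$ differ by at most $8\Lambda r$ in Euclidean norm. The second has norm at most $\sqrt2$. Their squared norms therefore differ by at most

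$$
16\sqrt2\,\Lambda r+64\Lambda^2r^2\leq100\Lambda r,
$$

which proves (iii). ∎
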